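# Double Premium: The Joint Cost of Truthfulness and Bid Privacy in Size-Weighted Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In incentivized federated learning, a worker's data size can be at once her cost, her secret and her aggregation weight. When a platform recruits $K$ of $m$ workers per round and averages their gradients by size, training generally minimizes a distorted objective, which leaves an error floor. We ask how low a selection rule can push this floor if it must be truthful and differentially private in the bids.**

**We answer up to constants, for costs proportional to data sizes that lie within a fixed ratio. Let $k=\min\{K,m-K\}\ge1$ and $\epsilon\le1$, and let $\delta$ be at most a small multiple of $(m-K)/m^2$. If each round is to be private, privacy alone allows a zero floor once $\epsilon$ exceeds a constant multiple of $1/K$. Truthfulness alone forces $\Theta(K^{-4})$, and the two together force $\Theta(K^{-4}\min\{k^2,\epsilon^{-4}\})$. If one budget must cover all rounds, the optimal truthful floor is $\Theta(K^{-4}\min\{k^2,\epsilon^{-4}+k^2/(\epsilon^2m)\})$. The truthful bounds are attained by uniform sampling or by a new polynomial-time rule, BALLAST. In comparison, selection by the iterated exponential mechanism has floor $\Omega(k^2/K^4)$ at every budget.**

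## I. Introduction

A mobile crowdsensing platform that trains a model on its workers' devices must pay them, and must protect what their bids disclose. Ying, Jin, Wang and Luo [1] treated both needs in their framework SHIELD. There, worker $i$ holds $n_i$ records and has cost $\lambda n_i$. A differentially private auction selects a cohort $S$ of $K$ workers, whose gradients are averaged with the weights $n_i/\sum_{j\in S}n_j$, as is usual in FedAvg [2].

The denominator of these weights is random. A worker's expected weight therefore differs from her share of the data, and training approaches the minimizer of the wrong objective [3]. More rounds do not remove the resulting error, and neither does giving every worker proportionally more data. We call it the *error floor*.

Survey sampling has an exact cure: draw each cohort with probability proportional to its total size [4], [5]. This rule is even $\mathcal O(1/K)$-differentially private. However, it selects a worker more often when she reports more data. In the model of [1] this means a higher bid, so no payments can make the rule truthful. We therefore ask: *how small can the floor be when selection is both truthful and private?*

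Two difficulties arise. On one hand, a truthful rule cannot favor large workers, so it must instead make the cohort totals nearly constant. Such cohorts reveal information about their members. On the other hand, nearly constant totals are not enough for the optimal rate. The remaining imbalance must also be almost uncorrelated with each worker's membership.

We resolve both difficulties with a rule called BALLAST (BALanced, band-Limited And Secret parTitions) and with matching lower bounds. Throughout, sizes lie within a fixed ratio, the aggregation weights are those above, $k=\min\{K,m-K\}\ge1$, $\epsilon\le1$, and $\delta$ is at most a small multiple of $(m-K)/m^2$. Our contributions are as follows.

- *Framework:* BALLAST computes one distribution over cohorts, which serves for any number of rounds. It is truthful, individually rational and $\epsilon$-differentially private.
- *Bounds on Accuracy:* Its floor is $\mathcal O(K^{-4}(\epsilon^{-4}+k^2/(\epsilon^2m)))$. For fixed $\epsilon$ and $m\ge K^2$, this is $\mathcal O(K^{-4})$, while uniform sampling and the selection rule of SHIELD have floor $\Omega(K^{-2})$.
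- *Optimality:* For all $m$ and $K<m$, we determine the optimal truthful floor with no privacy, with privacy in each round, and with privacy of the whole run. The bounds have no logarithmic gaps.
- *Joint Cost:* Take $m=K^3$ and $\epsilon=K^{-1/2}$, with $K$ large. Truthfulness alone allows a floor of order $K^{-4}$, and so does privacy of the whole run alone. Together they force $K^{-2}$, which is no better than ignoring the bids.

## II. Related Works

**Bias of Size-Weighted Aggregation:** Horváth *et al.* [3] identified this bias in FedAvg and removed it by changing the weights. Other causes of a distorted objective are studied in [6], [7], and Morishita [8] bounds the floor caused by a given error in the weights. The aggregate is a ratio estimator, whose bias under uniform sampling is classically $\mathcal O(1/K)$ [9], [10]. Lahiri [4] and Midzuno [5] made it unbiased by design, and balanced designs [11] are a standard way to control cohort totals. We know of no earlier optimal bounds on this bias under incentive or privacy constraints.

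**Truthful and Private Selection:** Truthfulness requires selection probabilities that do not increase with the bid [12], [13]. Private auctions such as [14], [15] measure their performance by welfare or payment. Truthful surveys [16] avoid bias by inverse-probability weighting.

**Private Discrepancy:** The closest algorithm is due to Dupré la Tour [17]. It combines random signs reweighted toward balance, iterated rounding, and recursive splitting [18] with smaller budgets near the root. For one attribute it equalizes totals up to $\epsilon^{-1}\mathrm{polylog}(m)$. BALLAST shares this outline and uses the bitwise rounding of [19]. Used directly, such a discrepancy bound gives a floor of order $(\epsilon K)^{-2}$ times logarithms. Reaching $(\epsilon K)^{-4}$ requires the covariance estimate of Lemma 3, which we obtain from the Fourier transform of a Wendland function [20]. Our privacy lower bounds adapt the correlation arguments used in tracing attacks [21].

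## III. Preliminaries

### A. System Overview

The workers are $\mathcal W=\{1,\dots,m\}$, and a *cohort* is a set of $K$ workers, where $1\le K<m$. The admissible sizes form a subset of a public interval $[n_{min},n_{max}]$ and include both endpoints. We put $a_i=n_i/n_{min}\in[1,\rho]$, where $\rho=n_{max}/n_{min}>1$. For numbers or vectors $y_i$, we write $y(S)=\sum_{i\in S}y_i$.

The constants $c,C>0$, and those hidden in $\mathcal O,\Omega,\Theta$, depend only on $\rho$.

TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| $k$ | $\min\{K,m-K\}$ |
| $v$ | $K(m-K)/m$, which lies in $[k/2,k]$ |
| $w_i$ | Data share $a_i/a(\mathcal W)$ of worker $i$ |
| $\delta_0$ | $\frac{\rho-1}{4\rho^3}\cdot\frac{m-K}{m^2}$ |
| $\Vert X\Vert_{L^2}$ | $(\mathbb E\Vert X\Vert^2)^{1/2}$ |

### B. Incentive Model

As in [1], worker $i$ has cost $\lambda n_i$ per round served, with $\lambda$ known. A bid is thus a report of $a_i$, and the largest bid is $b_{max}=\lambda n_{max}$.

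**Definition 1** (Selection Rule). A *plan* is a probability distribution $P$ on cohorts. A *selection rule* is a randomized map from reports $a$ to plans. Each round draws its cohort independently from $P$. The probability that worker $i$ serves in a round, averaged over $P$, is $\pi_i(a)$.

**Definition 2** (Truthfulness). A rule with payments is *truthful* if reporting her true size maximizes each worker's expected payment minus cost, whatever the others report. It is *individually rational* if this utility is nonnegative.

### C. Federated Learning

Let $L_i$ be the empirical risk of worker $i$. The target is the pooled risk $L=\sum_iw_iL_i$, with minimizer $\theta^*$ and minimum $L^*$. The update of [1, Eq. (15)] is

$$\theta^{t+1}=\theta^t-\eta\sum_{i\in S_t}\frac{a_i}{a(S_t)}\big(\nabla L_i(\theta^t)+\text{noise}\big),\tag{1}$$

with centered independent noise. At full participation, (1) minimizes $L$. The objective displayed in [1, Eq. (3)] instead weights workers equally, and so disagrees with (1) even when $K=m$.

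Under a plan $P$, update (1) is stochastic gradient descent on $L_P=\sum_iq_iL_i$, where

$$q_i=\mathbb E_{S\sim P}\big[\mathbf 1\{i\in S\}\,a_i/a(S)\big].$$

**Definition 3** (Error Floor). For vectors $g_1,\dots,g_m$, let $e(P)=\sum_i(q_i-w_i)g_i$. The *floor* of a rule is

$$\Phi=\sup\ \mathbb E\|e(P)\|^2,$$

where the supremum is over all sizes, all dimensions, and all fixed vectors with $\|g_i\|\le1$.

**Proposition 1.** *Let $\theta_P$ minimize $L_P$. If every $L_i$ is $\varphi$-strongly convex and $\beta$-smooth on $\mathbb R^d$, and $\|\nabla L_i(\theta^*)\|\le G$, then*

$$\mathbb EL(\theta_P)-L^*\le\frac{\beta G^2}{2\varphi^2}\,\Phi.$$

*For the loss $\frac12\|\theta-x\|^2$ with data in the unit ball, the worst case of $\mathbb EL(\theta_P)-L^*$ equals $\Phi/2$.*

*Proof.* With $g_i=\nabla L_i(\theta^*)/G$, we have $\nabla L_P(\theta^*)=Ge(P)$. Hence $\|\theta_P-\theta^*\|\le G\|e(P)\|/\varphi$, and smoothness gives the bound. For the quadratic loss, $\theta_P-\theta^*=e(P)$, where $g_i$ is the mean of worker $i$'s data. ∎

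### D. Differential Privacy

Two report vectors are adjacent if they differ in one entry. A randomized map $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(a)\in E]\le e^\epsilon\Pr[\mathcal M(a')\in E]+\delta$ for all events $E$ and all adjacent $a,a'$ [22].

**Definition 4** (Round and Full Privacy). A rule is $(\epsilon,\delta)$-*round private* if the map from $a$ to one round's cohort is $(\epsilon,\delta)$-differentially private. It is $(\epsilon,\delta)$-*fully private* if the map from $a$ to $P$ is.

Round privacy is the notion of [1, Theorem 1]. Full privacy implies it, and protects the cohorts of all rounds together.

## IV. Framework Illustration

### A. Design Rationale

- *Incentive Requirement:* Every plan will include every worker with probability exactly $K/m$, whatever the bids.
- *Accuracy:* For such plans, the floor is controlled by the covariance between $a(S)$ and other sums over $S$. We keep it small by repeatedly splitting the workers into parts with nearly equal average sizes.
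- *Privacy Preserving:* A worker affects only the splits of sets that contain her. Their budgets form convergent geometric series.

### B. Design Details

Let $\omega(t)=(1-|t|)^3(1+3|t|)$ and

$$h(x)=\int_{-1}^1\omega(t)\cos(tx)\,dt=\frac{48(2x+x\cos x-3\sin x)}{x^5}.\tag{2}$$

Appendix A shows that $h>0$ and that $\Lambda=\max\{1,\sup|h'/h|\}$ is finite.

**Signing Procedure** $\mathrm{Sign}(u,\epsilon)$**:** The input is $u\in[-1,1]^\nu$. Put $\tau=\epsilon/(4\Lambda)$, and for $l\ge0$ let $I_l=\{j:2^{-l-1}<|u_j|\le2^{-l}\}$. Output $s\in\{\pm1\}^\nu$ with probability proportional to

$$\prod_{l\ge0}\frac{h\big(\tau2^l\sum_{j\in I_l}s_ju_j\big)}{h(0)}.\tag{3}$$

**Splitting Procedure** $\mathrm{Split}(U,N_1,\epsilon)$**:** Let $N=|U|$, $1\le N_1<N$, $\alpha=N_1/N$ and $J=\lceil\log_2N\rceil$. Start from a vector $x\in[0,1]^U$, chosen without looking at the bids, that has sum $N_1$ and whose entries are multiples of $2^{-J}$ within $2^{-J}$ of $\alpha$. For $j=J,\dots,1$, do the following.

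1. Pair, in index order, the workers whose entries are odd multiples of $2^{-j}$. Their number is even, since the sum is an integer.
2. Give each pair $(i,i')$ the value $(a_i-a_{i'})/\rho$. Sign these values with budget $\epsilon_j=2^{-j/4}\epsilon/6$.
3. For a pair with sign $s$, add $2^{-j}s$ to $x_i$ and subtract it from $x_{i'}$.

After step $j$, the entries are multiples of $2^{-j+1}$ in $[0,1]$, and their sum is unchanged. The output is $U_1=\{i:x_i=1\}$, which has $N_1$ elements.

**Algorithm 1: BALLAST**

```
Output Plan(W, K, m). Pay b_max for every round served.

Plan(U, r, M):          // a distribution on r-subsets of U
  if r = 0:
      return the point mass at the empty set
  if r > |U|/2:
      return the law of U \ S, where S ~ Plan(U, |U| - r, |U|)
  N1    = r * floor(|U| / (2r))
  eps_U = (eps / 225) * (M r / (m |U|))^(1/4)
  U1    = Split(U, N1, eps_U);   U2 = U \ U1
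  return (|U1|/|U|) Plan(U1, r, M) + (|U2|/|U|) Plan(U2, r, M)
```

*Redrawn BALLAST* reruns Algorithm 1 in every round. As a selection rule, it outputs the deterministic plan $\mathbb EP$.

**Example 1.** Let $m=7$ and $K=3$. The first split gives sets $U_1$ and $U_2$ of three and four workers. The set $U_1$ is a cohort with probability $3/7$. Within $U_2$, the algorithm passes to complements and chooses one worker to leave out. This gives four cohorts of probability $1/7$ each. Every worker serves with probability $3/7$.

## V. Theoretical Analysis

Proofs not given here are in the appendices.

### A. Incentive Requirements

**Lemma 1** ([12], [13]). *In a truthful rule, $\pi_i(a)$ is nonincreasing in $a_i$.*

*Proof.* Fix the other reports. Add the inequalities saying that type $a_i$ does not gain by reporting $a_i'$, and conversely. The payments cancel, leaving $(a_i-a_i')(\pi_i(a_i)-\pi_i(a_i'))\le0$. ∎

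**Lemma 2.** *Every plan of BALLAST includes each worker with probability $K/m$. Both versions of BALLAST are truthful and individually rational.*

*Proof.* By induction, $\mathrm{Plan}(U,r,M)$ includes each member of $U$ with probability $r/|U|$, since complements and the stated mixtures preserve this property. A worker's expected utility is therefore $(K/m)(b_{max}-\lambda n_i)\ge0$, whatever she reports. ∎

### B. Privacy Preserving

**Theorem 1** (Privacy of Bids). *For $0<\epsilon\le1$, BALLAST is $(\epsilon,0)$-fully private and redrawn BALLAST is $(\epsilon,0)$-round private. Algorithm 1 takes an expected number of real operations polynomial in $m$.*

The payments are constant, so they disclose nothing beyond the cohorts.

### C. Bounds on Accuracy

**Theorem 2** (Upper Bounds). *For $0<\epsilon\le1$, BALLAST has*

$$\Phi\le\frac C{K^4}\Big(\frac1{\epsilon^4}+\frac{k^2}{\epsilon^2m}\Big).$$

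*Redrawn BALLAST has $\Phi\le C(\epsilon K)^{-4}$, and uniform sampling has $\Phi\le Ck^2/K^4$.*

**Theorem 3** (Lower Bounds). *Let $0<\epsilon\le1$ and $\delta\le\delta_0$.*

*(a) Every truthful rule has $\Phi\ge cK^{-4}$.*

*(b) Every truthful $(\epsilon,\delta)$-round private rule has $\Phi\ge cK^{-4}\min\{k^2,\epsilon^{-4}\}$.*

*(c) Every $(\epsilon,\delta)$-fully private rule, truthful or not, has $\Phi\ge cK^{-4}k^2\min\{1,1/(\epsilon^2m)\}$.*

*These bounds hold already for scalar $g_i$ and sizes in $\{n_{min},n_{max}\}$.*

**Corollary 1** (Optimal Truthful Floors). *Let $1\le K<m$, $0<\epsilon\le1$ and $0\le\delta\le\delta_0$. The infimum of $\Phi$ over truthful rules is*

$$\begin{array}{ll}\Theta(K^{-4})&\text{with no privacy requirement},\\[2pt] \Theta\big(K^{-4}\min\{k^2,\ \epsilon^{-4}\}\big)&\text{under }(\epsilon,\delta)\text{-round privacy},\\[2pt] \Theta\big(K^{-4}\min\{k^2,\ \epsilon^{-4}+k^2/(\epsilon^2m)\}\big)&\text{under }(\epsilon,\delta)\text{-full privacy}.\end{array}$$

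*Proof.* Uniform sampling with payment $b_{max}$ is truthful and ignores the bids. The upper bounds thus follow from Lemma 2 and Theorems 1 and 2, taking $\epsilon=1$ for the first line. The lower bounds follow from Theorem 3, using both (b) and (c) for the last line. ∎

**Theorem 4** (Privacy without Truthfulness). *(a) If $\epsilon\ge(\rho-1)/K$, the rule of [4], [5] is $(\epsilon,0)$-round private and has $\Phi=0$.*

*(b) If $K$ divides $m$, $8(\rho-1)/K\le\epsilon\le1$ and $\delta\le\delta_0$, the infimum of $\Phi$ over $(\epsilon,\delta)$-fully private rules is $\Theta(K^{-2}\min\{1,1/(\epsilon^2m)\})$.*

**Remark 1.** The term $(\epsilon K)^{-4}$ is caused by neither requirement alone. For $m=K^3$ and $\epsilon=K^{-1/2}$, Corollary 1 and Theorem 4(b) give the separation stated in the introduction.

**Remark 2.** The lower bounds also cover dependent cohorts and finite horizons. Suppose that $S_0,\dots,S_{T-1}$ are chosen from the bids in any way, and let $P$ be their empirical distribution. This plan inherits their monotonicity and privacy. For the quadratic loss and step sizes $1/(t+1)$, the error $\theta^T-\theta^*$ is $e(P)$ plus centered noise. The worst-case excess risk is then at least $\Phi/2$ for every $T$.

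### D. Discussion

BALLAST does not prefer cheap workers. The next result shows that no rule with a small floor can do so to any great extent.

**Proposition 2.** *Suppose that, for some sizes, the expected social cost of a rule is at most $1-\gamma$ times that of uniform sampling, where $0\le\gamma<1$. Then $\Phi\ge\gamma^2/\rho^2$.*

*Proof.* The hypothesis says that $\mathbb Ea(S)\le(1-\gamma)Ka(\mathcal W)/m$. Take $g_i=1/a_i$. By Jensen's inequality,

$$\mathbb Ee(P)=\mathbb E\frac K{a(S)}-\frac m{a(\mathcal W)}\ge\frac m{a(\mathcal W)}\cdot\frac\gamma{1-\gamma}\ge\frac\gamma\rho.\qquad∎$$

Our results have the following limits.

- They concern update (1). A platform that replaces it by inverse-probability weighting has no floor [3].
- Optimization error and gradient noise come on top of the floor.
- Privacy covers selection and payments. We claim nothing about what the trained model reveals about the sizes.
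- BALLAST is truthful in the weak sense of Definition 2, which is also that of [1]: workers are indifferent among reports.

## VI. Evaluation

Our comparison is analytical. We report no experiments and have not optimized the constants.

### A. Baseline Methods

The baselines are uniform sampling, the Lahiri–Midzuno rule, and the winner selection of SHIELD. The last draws $K$ workers without replacement, with weights $\exp(\epsilon'(1-b_i/b_{max}))$ for bids $b_i$ [1, Eq. (12) and Example 1].

**Proposition 3.** *For every $\epsilon'\ge0$, the winner selection of SHIELD has $\Phi\ge ck^2/K^4$. The case $\epsilon'=0$ is uniform sampling.*

### B. Results

TABLE II: Floors for $K\le m/2$, $K^{-1/2}\le\epsilon\le1$ and $\delta=0$.

| Rule | Truthful | Privacy | Floor |
|---|---|---|---|
| Lahiri–Midzuno | no | round, $\mathcal O(1/K)$ | $0$ |
| Uniform | yes | bids unused | $\Theta(K^{-2})$ |
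| SHIELD selection | per iteration [1] | round, as in [1] | $\Omega(K^{-2})$ |
| Redrawn BALLAST | yes | round, $\epsilon$ | $\Theta((\epsilon K)^{-4})$ |
| BALLAST | yes | full, $\epsilon$ | $\Theta((\epsilon K)^{-4}+(\epsilon K)^{-2}/m)$ |

The accuracy bounds of [1], stated for $K\approx m$, tend to zero as $n_{min}$ grows. For the pooled risk and any $K<m$, Proposition 3 shows that a term independent of $n_{min}$ has to be added.

## VII. Conclusion

For size-weighted federated learning with costs proportional to boundedly varying sizes, we have determined the optimal error floor of truthful selection, with and without bid privacy. Truthfulness forces a good rule to balance its cohorts, and privacy limits how well it can do so. When $\epsilon\le k^{-1/2}$ and $\delta\le\delta_0$, no truthful private rule improves on uniform sampling by more than a constant factor. When $\epsilon\gg k^{-1/2}$, BALLAST improves on it at the optimal rate.

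## Appendix A: Signing and Splitting

**The kernel.** Formula (2) follows by integrating by parts. For $x>0$, its numerator is

$$48(2+\cos x)\Big(x-\frac{3\sin x}{2+\cos x}\Big).$$

The last factor vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2$. Since $h$ is even and $h(0)=4/5$, it follows that $h>0$ everywhere. The closed form then gives $h(x)=\Theta((1+x^2)^{-2})$ and $h'(x)=\mathcal O((1+x^2)^{-2})$, so $\Lambda<\infty$. We also use

$$h_2(x)=\int_{-1}^1(1-|t|)^2\cos(tx)\,dt=\frac{4(x-\sin x)}{x^3}=\Theta\big((1+x^2)^{-1}\big).$$

In particular, $(1+x^2)h(x)\le Ch_2(x)$.

**Lemma 3** (Signing). *For $0<\epsilon\le1$, $\mathrm{Sign}(u,\epsilon)$ is $(\epsilon,0)$-differentially private in $u$, and $\mathbb Es=0$. For fixed vectors with $\|y_j\|\le1$, put $D=\sum_js_ju_j$ and $B=\sum_js_jy_j$. Then*

$$\|D\|_{L^2}\le\frac C\epsilon,\qquad\|B\|_{L^2}\le C\sqrt\nu,\qquad\|DB\|_{L^2}\le\frac{C\sqrt\nu}\epsilon,\qquad\|\mathbb E[DB]\|\le\frac C{\epsilon^2}.$$

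The last bound, which does not grow with $\nu$, is the main point.

*Proof.* Changing one $u_j$ moves the arguments of $h$ in (3) by at most $2\tau$ in total, even if $j$ changes class. Each weight changes by a factor of at most $e^{2\Lambda\tau}$, so each probability changes by at most $e^{4\Lambda\tau}=e^\epsilon$. Different classes are independent, and each class has a law invariant under $s\mapsto-s$. Indices with $u_j=0$ receive independent uniform signs.

*One class.* Suppose first that $1/2<|u_j|\le1$ for all $j$, so that $\Pr(s)\propto h(\tau D)$. Let $\mathbb E_0$ denote expectation under uniform signs, and let

$$\chi(t)=\mathbb E_0\cos(t\tau D)=\prod_j\cos(t\tau u_j).$$

Since $\tau\le1/4$, the function $\chi$ is even, and is positive and nonincreasing on $[0,1]$. Also $\omega\ge5/16$ on $[0,1/2]$. With all integrals over $[-1,1]$, we get

$$\int\chi\le7\int\omega\chi=7\,\mathbb E_0h(\tau D).\tag{4}$$

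Expanding $\|B\|^2$ and using independence gives, for $|t|\le1$,

$$\mathbb E_0\big[\|B\|^2\cos(t\tau D)\big]=\chi(t)\Big(\sum_j\frac{\|y_j\|^2}{\cos^2(t\tau u_j)}-\Big\|\sum_jy_j\tan(t\tau u_j)\Big\|^2\Big)\le4\nu\chi(t).$$

Hence $\mathbb E_0h_2(\tau D)\le\int\chi$ and $\mathbb E_0[\|B\|^2h_2(\tau D)]\le4\nu\int\chi$. Combining these with (4) and $(1+x^2)h\le Ch_2$ yields

$$\mathbb E[1+\tau^2D^2]\le C,\qquad\mathbb E\big[(1+\tau^2D^2)\|B\|^2\big]\le C\nu.\tag{5}$$

Next, $\omega'(t)=-12t(1-|t|)^2$, so $xh(x)=\int12t(1-|t|)^2\sin(tx)\,dt$. Therefore

$$\mathbb E_0[s_j\,\tau D\,h(\tau D)]=\int12t(1-|t|)^2\tan(t\tau u_j)\,\chi(t)\,dt.$$

The integrand has the sign of $u_j$, and hence so does $\mathbb E[s_jD]$. As $|u_j|>1/2$,

$$\sum_j|\mathbb E[s_jD]|\le2\sum_ju_j\mathbb E[s_jD]=2\,\mathbb ED^2\le C/\tau^2.\tag{6}$$

*All classes.* Let $D_l$ and $B_l$ be the parts of $D$ and $B$ over $I_l$. Bounds (5) and (6) apply to $2^lD_l$. The classes, including the class of zeros, are independent and centered. Thus $B$ and $B-B_l$ have $L^2$ norm at most $C\sqrt\nu$, and

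$$\|D_l\|_{L^2}\le C2^{-l}/\tau,$$

$$\|D_lB\|_{L^2}\le\|D_lB_l\|_{L^2}+\|D_l\|_{L^2}\|B-B_l\|_{L^2}\le C2^{-l}\sqrt\nu/\tau,$$

$$\|\mathbb E[D_lB]\|\le\sum_{j\in I_l}|\mathbb E[s_jD_l]|\le C2^{-l}/\tau^2.$$

Summing over $l$ completes the proof. ∎

**Lemma 4** (Splitting). *For $0<\epsilon\le1$, $\mathrm{Split}(U,N_1,\epsilon)$ is $(\epsilon,0)$-differentially private. For fixed vectors with $\|y_i\|\le1$, put $D_U=a(U_1)-\alpha a(U)$ and $B_U=y(U_1)-\alpha y(U)$. Then*

$$\|\mathbb E[D_UB_U]\|\le C/\epsilon^2,\qquad\|D_UB_U\|_{L^2}\le C\sqrt N/\epsilon.$$

*Proof.* The pairing at each step is determined by earlier signs, and a worker affects at most one value per step. Privacy follows by composition, since $\sum_{j\ge1}\epsilon_j\le\epsilon$.

Write $D_U=\sum_{j=0}^J2^{-j}D_j$ and $B_U=\sum_{j=0}^J2^{-j}B_j$. The terms with $j=0$ come from the starting vector. They are deterministic, with $|D_0|\le\rho$ and $\|B_0\|\le1$. For $j\ge1$,

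$$D_j=\sum s\,(a_i-a_{i'}),\qquad B_j=\sum s\,(y_i-y_{i'}),$$

with sums over the pairs of step $j$. Given the earlier steps, these are centered and obey Lemma 3 with budget $\epsilon_j$, up to the factors $\rho$ and $2$.

Put $\epsilon_0=\epsilon$. Cross terms have mean zero, so

$$\|\mathbb E[D_UB_U]\|\le\sum_j4^{-j}\|\mathbb E[D_jB_j]\|\le C\sum_j4^{-j}\epsilon_j^{-2}\le C/\epsilon^2.$$

For any $j,j'$, conditioning on the history before the later of the two steps gives $\|D_jB_{j'}\|_{L^2}\le C\sqrt N/\epsilon_j$. Summing with weights $2^{-j-j'}$ gives the second bound. ∎

## Appendix B: Proofs of Theorems 1 and 2

**The recursion tree.** Call an invocation of Plan a *node* if it calls Split. At a node, $|U|\ge2r$ and $|U|/4\le N_1\le|U|/2$. Both parts therefore have at least $r$ and at most $3|U|/4$ members. The shape of the tree, with all its sizes and budgets, depends only on $m$, $K$ and $\epsilon$.

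Group the nodes into *phases*, starting a new phase after each complement step. The first phase has $r=k$ and $M=m$. A later phase can start only from a set with $r<|U|<2r$. Since $|U_1|$ is always a multiple of $r$, each phase produces at most one such set. The phases thus form a chain $j=0,1,\dots$. The root set of phase $j$ has size $M_j\le(3/4)^jm$, and its parameter is $r_j\le k$.

Within phase $j$, the nodes containing a given worker have sizes at least $2r_j$, and these sizes shrink by a factor of $3/4$ or more at each step. Hence, for $\gamma>0$,

$$\sum_{U\ni i,\ U\text{ in phase }j}(r_j/|U|)^\gamma\le\frac1{1-(3/4)^\gamma}.\tag{7}$$

**Proof of Theorem 1.** Since $1/(1-(3/4)^{1/4})<15$, inequality (7) gives

$$\sum_{U\ni i}\epsilon_U\le\frac\epsilon{225}\cdot15\sum_j(M_j/m)^{1/4}\le\epsilon.$$

The probability of a complete outcome is a product over nodes, and only the factors with $i\in U$ depend on $a_i$. Lemma 4 now gives full privacy. Round privacy of the redrawn version follows by post-processing.

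To sample a class of $\nu$ signs, propose uniform signs and accept with probability equal to the class's factor in (3). This factor is at most $1$ because $\omega\ge0$. We have $\chi(t)\ge e^{-1}$ for $|t|\le\nu^{-1/2}$, so the acceptance rate $\int\omega\chi/h(0)$ is at least $c/\sqrt\nu$. There are fewer than $m$ nodes, each with $\mathcal O(\log m)$ signing steps. ∎

**Proof of Theorem 2.** For fixed vectors $y_i$, let $Q(y)=\mathrm{Cov}_{S\sim P}(a(S),y(S))$.

*Step 1: reduction to covariances.* Let $P$ include each worker with probability $K/m$. Put $y_i=a_i(g_i-\sum_jw_jg_j)$, so that $\|y_i\|\le2a_i$ and $y(\mathcal W)=0$. Then

$$e(P)=\mathbb E_P\frac{y(S)}{a(S)},\qquad\mathbb E_Py(S)=0,\qquad\mu:=\mathbb E_Pa(S)\ge K.$$

Apply the identity

$$\frac1x=\frac1\mu-\frac{x-\mu}{\mu^2}+\frac{(x-\mu)^2}{\mu^2x}$$

at $x=a(S)$. Since $\|y(S)\|\le2a(S)$, we obtain

$$\big\|e(P)+Q(y)/\mu^2\big\|\le2Q(a)/\mu^2.\tag{8}$$

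For uniform sampling, $Q(y)=\frac v{m-1}\sum_i(a_i-\bar a)(y_i-\bar y)$, where bars denote averages over $\mathcal W$. So $\|Q(y)\|$ and $Q(a)$ are $\mathcal O(k)$, which proves the bound for that rule.

*Step 2: decomposition over nodes.* Now let $P$ be the plan of BALLAST, and let the $y_i$ be any vectors with $\|y_i\|\le1$. Taking complements within $U$ does not change the covariance.

At a node with parts of sizes $N_1$ and $N_2$, the conditional means of $a(S)$ in the two branches differ by $r|U|D_U/(N_1N_2)$. The same holds for $y(S)$ with $B_U$. The covariance between branches is therefore $r^2D_UB_U/(N_1N_2)$. The node is reached with probability $|U|/m$, so the law of total covariance gives

$$Q(y)=\sum_Uc_UD_UB_U,\qquad c_U=\frac{|U|r^2}{mN_1N_2}\le\frac{16}3\cdot\frac{r^2}{m|U|}.$$

Replace each factor $|U|$ by a sum over the members of $U$, and apply (7) with $\gamma=3/2$:

$$\sum_U\frac{c_U}{\epsilon_U^2}\le\frac C{\epsilon^2}\sum_j\Big(\frac m{M_j}\Big)^{1/2}\sum_{U\text{ in phase }j}\frac{|U|}m\Big(\frac{r_j}{|U|}\Big)^{3/2}\le\frac C{\epsilon^2}\sum_j\Big(\frac{M_j}m\Big)^{1/2}\le\frac C{\epsilon^2}.\tag{9}$$

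*Step 3: moments.* Reveal the splits in an order that puts ancestors first. Write each $D_UB_U$ as its conditional mean plus a martingale difference.

By Lemma 4 and (9), the conditional means contribute a vector of norm at most $C/\epsilon^2$ to $Q(y)$. The martingale differences are orthogonal. Since $c_U|U|\le16k^2/(3m)$, their contribution has second moment at most

$$C\sum_U\frac{c_U^2|U|}{\epsilon_U^2}\le\frac{Ck^2}{\epsilon^2m}.$$

Thus

$$\|\mathbb EQ(y)\|\le\frac C{\epsilon^2},\qquad\|Q(y)\|_{L^2}\le\frac C{\epsilon^2}+\frac{Ck}{\epsilon\sqrt m}.$$

After rescaling, these bounds apply both to the vectors of Step 1 and to $y=a$. The second bound and (8) give the claim for BALLAST. Since $e(\mathbb EP)=\mathbb Ee(P)$, the first bound and (8) give the claim for redrawn BALLAST. ∎

## Appendix C: Proofs of Theorem 3 and Proposition 3

We use one consequence of $(\epsilon,\delta)$-privacy for $\epsilon\le1$. Let $\mathbb E$ and $\mathbb E'$ refer to adjacent inputs, and let $f$ take values in an interval of length $R$ containing $0$. Then

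$$\mathbb E'f-\mathbb Ef\le2\epsilon\,\mathbb E|f|+\delta R.\tag{10}$$

Indeed, integrating the privacy inequality over level sets gives $\mathbb E'f^+\le e^\epsilon\mathbb Ef^++\delta\sup f^+$ and $\mathbb E'f^-\ge e^{-\epsilon}\mathbb Ef^--\delta\sup f^-$. Subtracting gives (10).

For $\sigma\in\{\pm1\}^m$, let $a_i=\rho$ if $\sigma_i=1$ and $a_i=1$ otherwise. For fixed $\sigma_{-i}$, we write $\mathbb E_\pm$ for expectation given $\sigma_i=\pm1$.

**Truthfulness turns imbalance into bias.** Take $g_i=\sigma_i$, and put

$$z_i=\mathbf 1\{i\in S\}-\frac Km,\qquad Z=\sum_iz_i\sigma_i,\qquad\kappa=\frac{\rho-1}{\rho+1},\qquad\psi(x)=\frac{x+\kappa}{1+\kappa x}.$$

Let $\bar\sigma$ be the average of all the signs. The average over $S$ is $\bar\sigma+Z/K$, and $a_i$ is proportional to $1+\kappa\sigma_i$. Hence

$$e(P)=\mathbb E_P\,\psi(\bar\sigma+Z/K)-\psi(\bar\sigma).$$

For $x,x'\in[-1,1]$, we have $\psi'(x)\ge1/\rho$ and

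$$\frac{\psi(x')-\psi(x)}{\psi'(x)}=(x'-x)-\frac{\kappa(x'-x)^2}{1+\kappa x'}.$$

So, for any distribution of $\sigma$,

$$-\rho\sqrt\Phi\le\mathbb E\frac{e(P)}{\psi'(\bar\sigma)}\le\frac{\mathbb EZ}K-\frac{\kappa\,\mathbb EZ^2}{2K^2}.\tag{11}$$

Let the $\sigma_i$ be independent with $\Pr(\sigma_i=1)=\vartheta$. Since $\sum_iz_i=0$, Lemma 1 gives

$$\mathbb EZ=\sum_i\mathrm{Cov}(z_i,\sigma_i)=2\vartheta(1-\vartheta)\sum_i\mathbb E[\mathbb E_+z_i-\mathbb E_-z_i]\le0.$$

The same holds for mixtures over $\vartheta$. For every truthful rule and every such distribution,

$$\sqrt\Phi\ge\frac\kappa{2\rho K^2}\,\mathbb EZ^2.\tag{12}$$

**Proof of Theorem 3(a).** Draw $\vartheta$ uniformly from $[0,1]$. The number $J$ of positive signs is then uniform on $\{0,\dots,m\}$. If $X$ of them lie in $S$, then $Z=2(X-KJ/m)$. As $X$ is an integer and $0<K<m$,

$$\mathbb E\cos(\pi Z)=\mathbb E\cos(2\pi KJ/m)=\frac1{m+1}\le\frac13.$$

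Using $1-\cos x\le x^2/2$, we get $\mathbb EZ^2\ge4/(3\pi^2)$. Now apply (12). ∎

**Proof of Theorem 3(b).** By (a), we may assume $\epsilon\le1/32$. Take $\vartheta=1/2$ and put $V=\mathbb EZ^2$. By (12), it suffices to show that $V\ge c\min\{k,\epsilon^{-2}\}$. We may therefore assume $V<v/8$.

Every cohort has $\sum_iz_i^2=v$ and $\sum_i|z_i|=2v$. Put

$$t=1+\sqrt{2V},\qquad f(x)=\max\{-1,\min\{1,x/t\}\},\qquad Z_i=Z-z_i\sigma_i.$$

Then

$$\frac Vt\ge\mathbb E[Zf(Z)]=\sum_i\mathbb E\big[z_i\sigma_i(f(Z)-f(Z_i))\big]+\sum_i\mathbb E[\sigma_iz_if(Z_i)].$$

In the first sum, each integrand is nonnegative, and equals $z_i^2/t$ when $|Z|\le t-1$. This event has probability at least $1/2$ by Chebyshev's inequality. The first sum is thus at least $v/(2t)$.

For fixed $\sigma_{-i}$, the quantity $z_if(Z_i)$ is a function of $S$ alone, bounded in absolute value by $|z_i|\le1$. By (10),

$$\mathbb E[\sigma_iz_if(Z_i)\mid\sigma_{-i}]\ge-\epsilon\,\mathbb E_+|z_i|-\delta.$$

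The average of $\mathbb E_+|z_i|$ over $\sigma_{-i}$ is at most $2\mathbb E|z_i|$, so the second sum is at least $-4\epsilon v-\delta m$. Altogether,

$$V\ge v/2-4\epsilon vt-\delta mt.$$

We have $t\le2K$, and $\delta\le\delta_0$ implies $\delta m\le v/(16K)$. So $\delta mt\le v/8$. Together with $V<v/8$, this forces $\epsilon t>1/16$. Hence $\sqrt{2V}\ge1/(32\epsilon)$. ∎

**Proof of Theorem 3(c).** Let $\sigma$ be uniform, and define

$$\zeta_i(P,a)=\frac{q_i}{w_i}-1=\mathbb E_P\Big[\mathbf 1\{i\in S\}\frac{a(\mathcal W)}{a(S)}\Big]-1\in\Big[-1,\ \frac{\rho m}K-1\Big].$$

Fix $\sigma_{-i}$, and let $a^\pm$ be the two possible size vectors. For $S\ni i$,

$$\frac{a^-(\mathcal W)/a^-(S)}{a^+(\mathcal W)/a^+(S)}=1+\frac{(\rho-1)\,a^+(\mathcal W\setminus S)}{a^+(\mathcal W)\,a^-(S)}\ge1+\gamma,\qquad\gamma:=\frac{(\rho-1)v}{\rho^2K^2}\le1.$$

Thus $\zeta_i(P,a^-)\ge\gamma+(1+\gamma)\zeta_i(P,a^+)$ for every plan $P$.

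Apply (10) to the function $P\mapsto\zeta_i(P,a^-)$, noting that $\delta\rho m/K\le\gamma/2$. With $\zeta_i$ now evaluated at the true sizes, we get

$$\gamma/2\le\mathbb E_-\zeta_i-(1+\gamma)\mathbb E_+\zeta_i+2\epsilon\,\mathbb E_-|\zeta_i|.$$

Let $\xi_i=1$ if $\sigma_i=-1$, and $\xi_i=-(1+\gamma)$ otherwise. Averaging over $\sigma_{-i}$ and $i$ gives

$$\frac\gamma2\le2\,\mathbb E\sum_i(q_i-w_i)\frac{\xi_i}{mw_i}+4\epsilon\,\mathbb E\sum_i\frac{|q_i-w_i|}{mw_i}.$$

The coefficients $\xi_i/(mw_i)$ depend only on $\sigma$ and are bounded by $2\rho$ in absolute value. The first term is therefore at most $4\rho\sqrt\Phi$.

Taking the $g_i$ to be independent uniform signs shows that $\mathbb E\sum_i(q_i-w_i)^2\le\Phi$. By Cauchy–Schwarz, the second term is at most $4\rho\epsilon\sqrt{m\Phi}$. So

$$\sqrt\Phi\ge\frac\gamma{8\rho(1+\epsilon\sqrt m)},$$

which is the claim because $v\ge k/2$. ∎

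**Proof of Proposition 3.** Let $\sigma$ be uniform and $g_i=\sigma_i$. Under uniform sampling, $S$ is independent of $\sigma$, so $\mathbb EZ=0$ and $\mathbb EZ^2=v$. The middle term of (11) is then at most $-\kappa v/(2K^2)$.

The selection of SHIELD is equivalent to giving each worker an independent exponential clock, with her weight as its rate, and taking the first $K$ to ring. After rescaling time, it is obtained from uniform sampling by delaying the clocks of the workers with $\sigma_i=1$. This cannot increase $Z$. Since $\psi$ is increasing, the middle term of (11) is still at most $-\kappa v/(2K^2)$. Hence $\sqrt\Phi\ge\kappa v/(2\rho K^2)$. ∎

## Appendix D: Proof of Theorem 4

(a) The rule is $P(S)=a(S)\big/\big(\binom{m-1}{K-1}a(\mathcal W)\big)$, for which $q_i=w_i$. Raising one size multiplies each of $a(S)$ and $a(\mathcal W)$ by a factor in $[1,1+(\rho-1)/K]$. So $\ln P(S)$ changes by at most $(\rho-1)/K$.

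(b) Here $k=K$. The lower bound is Theorem 3(c), and uniform sampling gives the upper bound $CK^{-2}$. It remains to achieve $C/(\epsilon^2K^2m)$.

Partition the workers uniformly at random into $H=m/K$ cohorts $S_1,\dots,S_H$. Let the variables $\ln X_t$ be independent Laplace with scale $\tau=(\rho-1)/(\epsilon K)\le1/8$, and set

$$P(S_t)\propto X_t\,a(S_t).$$

One report changes one of the numbers $\ln a(S_t)$, by at most $(\rho-1)/K$. The plan is thus a post-processing of the Laplace mechanism [22], and is $(\epsilon,0)$-fully private.

Take $y_i$ as in Step 1 of Appendix B. Since $y(\mathcal W)=0$,

$$e(P)=\frac{\sum_t(X_t-1)\,y(S_t)}{\sum_tX_t\,a(S_t)}.$$

Given the $X_t$, the variance formula for a random permutation bounds the second moment of the numerator by

$$\frac{\sum_i\|y_i\|^2}{m-1}\cdot K\sum_t(X_t-1)^2\le8\rho^2K\sum_t(X_t-1)^2.$$

The denominator is at least $K\sum_tX_t$, and Jensen's inequality gives $(\sum_tX_t)^{-2}\le H^{-3}\sum_tX_t^{-2}$. For $\tau\le1/8$, we have $\mathbb EX_1^{-4}\le4/3$ and $\mathbb E(X_1-1)^4\le C\tau^4$. By Cauchy–Schwarz,

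$$\mathbb E\|e(P)\|^2\le\frac{8\rho^2}{KH}\big(\mathbb E(X_1-1)^4\;\mathbb EX_1^{-4}\big)^{1/2}\le\frac{C\tau^2}m\le\frac C{\epsilon^2K^2m}.\qquad∎$$
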